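# The Price of Fixed Tiers: A Logarithmic Law for Joint Pruning and Bandwidth Allocation in Time-Triggered Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-triggered federated learning, each user uploads with a fixed period, called its tier, and pruning can move a user to a faster tier. We determine the worst-case cost of such a rigid timetable on a shared uplink, up to an absolute constant factor. The model has static channels, divisible bandwidth, freely chosen upload phases, and uploads that fit in one round. The objective is the pruned volume.

Let $h$ be the mean load, in units of the largest single upload, and let $\kappa$ be the ratio of the slowest tier to the fastest. We prove that tiers can always be shortened and staggered so that no round needs more than $h+O(\log(2+\min\{\kappa,h\}))$ units of bandwidth. Hence the least pruned volume per round at bandwidth $B$ is $(h-B)^++O(\log 2\kappa)$, however many users there are.

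Conversely, for every $\kappa\ge2$ there is a network in which spare bandwidth plus pruned volume is $\Omega(\log\kappa)$ under every fixed-tier design, even if pruning ratios and bandwidths are re-optimized in each round. On these networks, one round of jitter reduces the cost to a constant. The upper bound is an existence result with large constants. It rests on the sunflower lemma and the large sieve.

## I. Introduction

Time-triggered federated learning (TT-Fed) [1] aggregates at regular instants and lets a user of tier $m$ upload once in every $m$ rounds. Fast users need not wait for slow ones, and every transmission is known in advance. The drawback is that different tiers fall due together, so the uplink is crowded in some rounds and underused in others.

Zhang, Deng and Mahmoodi [2] address this congestion with TT-Prune. They bound the training error by an expression that is linear in the pruning ratios. They then split the bandwidth of each round so as to minimize that expression under the tier deadlines. They also observe that pruning can push a user into a faster tier, and they treat this as a side effect to be kept small.

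This leaves a basic question open. If the tiers are designed together with the pruning ratios and the bandwidths, how little pruning does a given uplink require? In particular, does an uplink sized for the mean load nearly suffice?

The closest earlier results come from periodic scheduling. Minimizing the peak load with prescribed periods is a classical problem [3], and its exact-period variants are computationally hard [4]. Perfectly periodic scheduling allows the periods to be adjusted. For jobs that share servers in time, the guarantees of [5], [6] have relative errors that decay as a small power of the largest share. For equal demands, Bar-Noy and Ladner [7] proved that $h+O(\log h)$ channels meet all deadlines. Pinwheel scheduling [8], [9] and scheduling under age-of-information constraints [10] also have equal demands, and they allow a user's gaps to vary.

Wireless users have unequal demands, because their channels differ. For unequal demands and exact periods, the standard method of rounding the periods to about $\sqrt h$ values per octave needs $O(\sqrt h)$ spare bandwidth. We know of no earlier subpolynomial upper bound for this setting, and of no unbounded lower bound.

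This paper makes four contributions.

1. We show that $O(\log(2+\min\{\kappa,h\}))$ spare bandwidth always suffices, with exact periods and arbitrary demands. This extends the order of the bound in [7] to unequal demands on divisible bandwidth. When $\kappa$ is bounded, the spare bandwidth is a constant.
2. We prove a converse of order $\log\kappa$. It holds against arbitrary round-by-round pruning, and for demands within a factor of two of each other.
3. We determine the least pruned volume at every bandwidth to within $O(\log2\kappa)$. Pruning ratios and bandwidths that never change attain this accuracy.
4. We show that forbidding tier reassignment can raise the cost to $\Omega(\sqrt h)$. We also show that one round of jitter lowers it to $O(1)$ on our hard networks.

Several ideas are borrowed. Using sunflowers [11] to find disjoint sets with equal sums goes back to Erdős and Sárközy [12]. The passage to a spread family is as in [13], and linear grouping is from [14]. Merging users round-robin into one faster user is standard [5], [7], [8].

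Section II sets up the problem and Section III states the two bounds. Section IV derives the joint design, Section V compares it with two alternatives, and Section VI concludes. Throughout, $\log$ is the natural logarithm, $x^+=\max\{x,0\}$, and all implied constants are absolute.

## II. System Model

### A. Time-Triggered Framework

A server aggregates every $\Delta T$ seconds, and each round ends with an uplink window of length $\delta\le\Delta T$. There are finitely many users. User $u$ needs time $\tau_u$ to train the unpruned model, which has $Z$ bits. Its *width* and its *natural tier* are

$$c_u=\frac{Z}{\delta\log_2(1+\mathrm{SNR}_u)},\qquad m_u=\Big\lceil\frac{\tau_u+\delta}{\Delta T}\Big\rceil .$$

Thus $c_u$ is the bandwidth that carries the unpruned model in one window. We choose the unit of bandwidth so that $0<c_u\le1$. The list of pairs $(c_u,m_u)$ is the *profile*. Its mean load and its straggler ratio are

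$$h=\sum_u\frac{c_u}{m_u},\qquad \kappa=\frac{\max_u m_u}{\min_u m_u}.$$

A *timetable* gives each user an integer tier $g_u$ with $1\le g_u\le m_u$, and a phase $a_u$. User $u$ is *due* in round $k$ if $k\equiv a_u\pmod{g_u}$. So no user becomes staler than it would be without pruning. The *load* of round $k$ is

$$L(k)=\sum_{u\text{ due in round }k}c_u .$$

This function is periodic, and $\mathbb E$ denotes the average over a period. Note that $\mathbb EL=\sum_uc_u/g_u\ge h$.

### B. Pruning and Latency

A due user receives a pruning ratio $\rho_{u,k}\in[0,1]$ and a bandwidth $B_{u,k}\ge0$. As in [2, Eq. (24)], computation time and upload size are proportional to $1-\rho_{u,k}$. The user must meet its deadline, its upload must fit in the window, and the total bandwidth is $B>0$:

$$(1-\rho_{u,k})\Big(\tau_u+\frac{\delta c_u}{B_{u,k}}\Big)\le g_u\Delta T,\qquad (1-\rho_{u,k})c_u\le B_{u,k},\qquad \sum_{u\text{ due}}B_{u,k}\le B. \tag{1}$$

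The first constraint is void when $\rho_{u,k}=1$.

### C. Problem Formulation

A *design* is a timetable together with ratios and bandwidths that satisfy (1). Its *pruned volume* and its *overhead* are

$$P=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\ \sum_{u\text{ due}}c_u\rho_{u,k},\qquad \Phi=P+(B-h)^+ .$$

Let $P^*(B)$ be the infimum of $P$ over all designs. By (1), the volume pruned in round $k$ is at least $L(k)-B$. Therefore

$$P\ge\mathbb E(L-B)^+\ge(h-B)^+ . \tag{2}$$

The objective has the linear form of [2, Eq. (23)], with the widths as weights. Unlike [2], we confine each upload to one window, set the ratios per user, and optimize the tiers and phases. In [2] all phases are zero. Our results concern this allocation problem, and we make no separate claim about the convergence of training.

## III. Bandwidth Analysis

### A. Achievable Bandwidth

Tiers with coprime periods eventually peak in the same round, so their fluctuations add up. Each tier must therefore be made almost exactly flat. The following lemma is the tool for doing so.

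An *$n$-bundle* is a list of $n$ disjoint nonempty sets of items, called *piles*. Its *height* is the largest total size of a pile. Its *waste* is the height minus the average total size of a pile.

**Lemma 1:** Consider finitely many items with sizes in $(0,1]$.

(a) Let $n\ge1$ and $\nu\ge4$ be integers, and let $0<\eta\le1$. All but at most $46n\nu^2\eta^{-1/(\nu-2)}$ items can be partitioned into $n$-bundles with at most $\nu$ items per pile and total waste at most $\eta$.

(b) For all sufficiently large $n$, all but $O(n\log n)$ items can be partitioned into $n$-bundles of total waste $O((\log\log n)^2/n)$.

*Proof:* See Appendix A.

**Theorem 1:** There is an absolute constant $C$ such that every profile has a timetable with

$$\max_kL(k)\le h+C\log\big(2+\min\{\kappa,h\}\big).$$

*Proof:* See Appendix B.

*Remark 1:* The proof spends $O(1)$ on each octave $[M,2M)$ of tiers. Flattening leaves behind a load of order $\log M$ for each of about $M/\log M$ primes. A sieve shows that this load need only move by $O(1)$ tiers on average to reach periods that factor well. Moving a unit of load by one tier costs about $1/M$. The product of these quantities is a constant.

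### B. Converse Bound

**Theorem 2:** There is an absolute constant $c>0$ with the following property. For every $\kappa_0\ge2$ there is a profile with $\kappa\le\kappa_0$ and all widths in $[1/2,1]$ such that every design, at every bandwidth $B$, has

$$\Phi\ge c\log\kappa_0 .$$

These profiles satisfy $\log\log h=O(\log\kappa_0)$, and $h\to\infty$ as $\kappa_0\to\infty$.

*Proof:* See Appendix C.

*Remark 2:* The hard profile has prime tiers of size $e^{\Theta(\kappa_0^2)}$. It uses logarithmically many widths, chosen so that no short integer combination of them is close to zero. A tier can then be flattened only by balancing each width separately, which makes the count in Remark 1 unavoidable. The theorem does not assert a large overhead for networks with a few small tiers.

## IV. Optimal Solution

Take a timetable from Theorem 1, and put $\lambda=\min\{1,B/\max_kL(k)\}$. Whenever user $u$ is due, use

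$$B_{u,k}=\lambda c_u,\qquad \rho_{u,k}=1-\lambda\frac{g_u}{m_u}. \tag{3}$$

**Theorem 3:** For every profile and every $B>0$, the choice (3) satisfies (1), and its pruned volume $P$ obeys

$$(h-B)^+\le P^*(B)\le P\le(h-B)^++2C\log\big(2+\min\{\kappa,h\}\big).$$

Moreover, for $\kappa_0\ge2$, taking suprema over all profiles with $\kappa\le\kappa_0$,

$$\sup P^*(h)=\Theta(\log\kappa_0),\qquad \sup\Big(\min_{\text{timetables}}\max_kL(k)-h\Big)=\Theta(\log\kappa_0).$$

*Proof:* See Appendix D.

*Remark 3:* An uplink sized exactly for the mean load needs a pruned volume of only an $O(\log(2\kappa)/h)$ fraction of that load. Re-optimizing in every round cannot improve the worst-case order of $P^*(h)$ on static channels.

## V. Comparison With Other Schemes

The first alternative keeps every user in its natural tier, but chooses the phases, ratios and bandwidths freely.

**Proposition 1:** There are profiles with unit widths, $\kappa\le2$ and arbitrarily large $h$ on which every design with $g_u=m_u$ for all $u$ has $\Phi\ge\sqrt h/12$.

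The second alternative gives up exact periodicity. An upload made $g\le m_u$ rounds after the previous one is sent at width $c_u$ with pruning ratio $1-g/m_u$, so that it finishes in time.

**Proposition 2:** Consider the profiles constructed for Theorem 2, and allow each upload of a timetable to be postponed by one round. Then bandwidth $h+2$ and pruned volume at most $1$ suffice to keep every gap of every user $u$ at most $m_u$.

*Proofs:* See Appendix E.

*Remark 4:* On the profiles of Proposition 1, Theorem 3 gives $\Phi=O(1)$ at $B=h$. Tier reassignment is thus essential. Proposition 2 shows that the logarithm in Theorem 2 comes from exact periodicity, and not from the deadlines.

## VI. Conclusion

In the model of Section II, the worst-case cost of fixed tiers is a constant number of uploads for each doubling of the straggler ratio, regardless of the number of users. Two questions remain open. As a function of $h$ alone, our upper bound is $O(\log h)$ while our examples give $\Omega(\log\log h)$. We also do not know a polynomial-time algorithm that attains Theorem 1, because Lemma 1 searches over subsets of logarithmic size.

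## Appendix A: Proof of Lemma 1

**Part (a).** For $n=1$, each item is its own bundle. Let $n\ge2$.

The sunflower lemma [11] states that any family of more than $\nu!(n-1)^\nu$ distinct $\nu$-sets contains $n$ sets whose pairwise intersections all coincide. Deleting this common part leaves $n$ disjoint nonempty sets.

Suppose that $nx$ items remain, where $x\ge46\nu^2\eta^{-1/(\nu-2)}$. Since $(2\nu^5)^{1/(\nu-2)}\le46$ for $\nu\ge4$, we have $x^{\nu-2}\ge2\nu^{2\nu+1}/\eta$.

Cover $[0,\nu]$ by at most $2\nu x^2/\eta$ intervals of length $\eta/x^2$. One of them contains the sums of at least

$$\Big(\frac{nx}{\nu}\Big)^\nu\frac{\eta}{2\nu x^2}\ge(\nu n)^\nu$$

of the $\nu$-subsets. A sunflower among these subsets gives an $n$-bundle of waste at most $\eta/x^2$.

Remove this bundle and repeat. Each removal lowers $x$ by at least $1$, so the total waste is at most $\eta\sum_{i\ge2}i^{-2}<\eta$.

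**Part (b).** Put

$$\nu=\lceil4\log_2n\rceil,\qquad D=\lceil\log_2(2\nu)\rceil,\qquad r=12n/D .$$

Apply (a) with $\eta=1/n$. At most $92n\nu^2\le n^2$ items remain. Round their sizes up to multiples of $n^{-2}$, which adds at most $1$ in total. We now describe a pass that halves the number $N$ of remaining items whenever $N\ge400n\nu$.

Sort the items by size and cut the list into consecutive groups of $4D$, the last possibly smaller. Call these groups *types*. Raise each size to the largest size in its type. The size ranges of the types sum to at most $1$, so this adds at most $4D$ in total. Call a type *rich* while it has at least $D$ unused items.

Suppose that at least $2r\nu$ types are rich. They have at least $(2r)^\nu$ subsets of cardinality $\nu$. The sums of the sizes in these subsets take at most $\nu n^2<2^\nu$ values. Hence some family $\mathcal F$ of more than $r^\nu$ subsets has a common sum.

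Let $\mathcal F_S$ consist of the members of $\mathcal F$ that contain $S$. Choose $S$ maximal under inclusion subject to $|\mathcal F_S|\ge r^{-|S|}|\mathcal F|$. Then $|S|<\nu$, because $|\mathcal F|>r^\nu$. By maximality, a uniformly random member of $\mathcal F_S$ contains any given type outside $S$ with probability less than $1/r$.

Draw $2n$ members independently and delete $S$ from each. Call a draw *bad* if one of its types occurs in at least $D$ other draws. This has probability at most

$$\nu\binom{2n}{D}r^{-D}\le\nu\Big(\frac{2en}{rD}\Big)^D\le\nu2^{-D}\le\frac12 .$$

So some outcome has $n$ draws that are not bad. These draws use each type at most $D$ times. They can therefore be realized by distinct unused items, giving an $n$-bundle whose raised pile sums are equal.

Repeat until fewer than $2r\nu$ types are rich. The number of items left is then at most

$$D\Big(\frac N{4D}+1\Big)+8r\nu D\le\frac N4+97n\nu\le\frac N2 .$$

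After at most $\log_2\nu$ passes, fewer than $400n\nu$ items remain. The sizes have been raised by at most $1+4D\log_2\nu$ in total. The true waste of a bundle formed in a pass is at most $1/n$ times the total raise of its items. This proves (b). ∎

## Appendix B: Proof of Theorem 1

For a set $A$ of users, let $h(A)=\sum_{u\in A}c_u/m_u$. Let $\mathrm{ex}(A)$ be the least peak load of a timetable for $A$, minus $h(A)$. Superposing timetables shows that $\mathrm{ex}$ is subadditive on disjoint sets. The *mass* of a user with width $c$ and provisional period $g$ is $c/g$. We use two elementary facts.

**(F1)** Users with a common period can be given phases so that their peak load exceeds their mass by at most $1$. It suffices to place each user in a currently least loaded phase.

**(F2)** An $n$-bundle of users of period $nd$ can be replaced by one *virtual user* of period $d$, whose width is the height of the bundle. If the virtual user receives period $g\le d$ and phase $a$, then pile $i$ receives period $ng$ and phase $a+ig$. The true load never exceeds the virtual load. The replacement increases the mass by the waste divided by $d$.

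In Steps 1–3, $Q$ is a real number larger than a suitable absolute constant, and $y=Q^{1/20}$.

### Step 1: Flattening

Assign a *root* to each integer $b\in[Q/2,2Q]$ as follows. If the largest prime factor of $b$ exceeds $Q^{1/3}$, it is the root. Otherwise, multiply prime factors of $b$ together until the product first exceeds $Q^{1/3}$, and take that divisor. Every root exceeds $Q^{1/3}$, and every root above $Q^{2/3}$ is prime.

**Lemma 2:** Let $s\ge1$ be an integer. Suppose that each user in $A$ has provisional period $sb_u$, with an integer *label* $b_u\in[Q/2,2Q]$. Write $w$ for mass. Then some $A'\subseteq A$ can be given phases with peak load at most

$$w(A')+O\big((\log Q)^{-1/2}\big).$$

The other users split into a set $R_0$ and sets $R_d$, where the labels in $R_d$ have root $d$, such that

$$w(R_d)=O\big(\sqrt j\,\log Q\big)\quad\text{for every integer }j\text{ with }jd\ge Q/2, \tag{4}$$

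$$w(R_0)+\sum_{d\le2Q/J}w(R_d)=O\big(Q/\sqrt J\big)\quad\text{for }1\le J\le y . \tag{5}$$

*Proof:* For each label $b$ with root $d$, apply Lemma 1(a) to its users with $n=sb/d$, $\nu=14$ and $\eta=Q^{-2}$. The unbundled users have mass $O(Q^{1/6}/d)=O(Q^{-1/6})$. Put them in $R_0$, so that $w(R_0)=O(Q^{5/6})$. By (F2), the bundles become virtual users of period $d$ and width at most $14$.

For each root $d$, pool all virtual users of period $d$, scale their widths by $1/14$, and apply Lemma 1 with $n=d$.

- If $d>Q/\log^2Q$, use part (b). The unbundled mass is $O(\log Q)$.
- Otherwise use part (a) with $\nu=\lceil\log Q\rceil$ and $\eta=Q^{-2}$. The unbundled mass is $O(\log^2Q)$.

Let $R_d$ consist of the real users inside the unbundled virtual users. Let $A'$ consist of all users in neither $R_0$ nor any $R_d$.

The new bundles are virtual users of period $1$, so their load is constant. By (F2) and Chebyshev's upper bound for primes, this load exceeds $w(A')$ by at most

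$$O(1/Q)+O\Big((\log\log Q)^2\sum_{Q/\log^2Q<p\le2Q}\frac1p\Big)=O\Big(\frac{(\log\log Q)^3}{\log Q}\Big),$$

where the sum is over primes. This gives the claimed peak load.

If $d\le Q/\log^2Q$ and $jd\ge Q/2$, then $\log Q\le\sqrt{2j}$. So (4) holds in both cases above.

For (5), the set $R_0$ and the roots up to $Q^{2/3}$ contribute $O(Q^{5/6})$. Prime roots in $(Q/\log^2Q,\,2Q/J]$ contribute $O(Q/J)$. The remaining prime roots contribute

$$O\big(\log Q\cdot\min\{Q/J,\ Q/\log^2Q\}\big)=O\big(Q/\sqrt J\big),$$

because a minimum is at most the geometric mean. ∎

### Step 2: Distance to a period that factors well

Call an integer *good* if it has a prime factor in $(y,y^2]$. A good label has root at most $2Q/y$. Indeed, a root above $Q^{2/3}$ is a prime different from that factor.

**Lemma 3:** Let $1\le j,\ell\le y$ be integers. The number of primes $p\in(y,2Q/j]$ for which none of $jp,jp-1,\dots,jp-\ell+1$ is good is

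$$O\Big(\frac{Q}{j\ell^3\log Q}\Big).$$

*Proof:* We use the large sieve [15]. It states that if a subset of $\{1,\dots,N\}$ misses $\omega(q)<q$ residue classes modulo each prime $q$, then for every $z\ge1$ its size is at most $(N+z^2)/H$, where

$$H=\sum_{t\le z,\ t\text{ squarefree}}\ \prod_{q\mid t}\frac{\omega(q)}{q-\omega(q)} .$$

Our primes miss the class $0$ modulo each prime $q\le y$. They miss $\ell$ classes modulo each prime $q\in(y,y^2]$, because $j$ is invertible modulo $q$ and $\ell<q$. Set $\omega(q)=0$ for larger $q$. Take $N=\lfloor2Q/j\rfloor$ and $z=y^7$, so that $z^2\le N$.

In $H$, keep only the terms $t=t_0q_1q_2q_3$ with $t_0\le y$ and primes $y<q_1<q_2<q_3\le y^2$. With $\varphi$ denoting Euler's function,

$$H\ge\Big(\sum_{t_0\le y\text{ squarefree}}\frac1{\varphi(t_0)}\Big)\,\ell^3\sum_{q_1<q_2<q_3}\frac1{q_1q_2q_3}.$$

The first sum is at least $\log y$. The last sum tends to $(\log2)^3/6$ by Mertens' theorem. Hence $H=\Omega(\ell^3\log Q)$. ∎

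### Step 3: Reducing the load of one octave

**Lemma 4:** Let the users in $A$ have natural tiers in $[M,2M)$, and put $G=h(A)$. Let $s\ge1$ be an integer such that $Q=M/s$ is large enough. Suppose that $s=1$ or $G\le Q$. Then some $A'\subseteq A$ satisfies

$$\mathrm{ex}(A')=O\Big(\min\{1,G/Q\}^{1/3}+(\log Q)^{-1/2}\Big),\qquad h(A\setminus A')=O\big(Q^{39/40}\big).$$

*Proof:* Give user $u$ the label $b_u=\lfloor m_u/s\rfloor$. This adds no mass if $s=1$, and at most $2G/Q$ otherwise. Apply Lemma 2, and call the unscheduled set $R$.

For $1\le\ell\le\ell_0=\lfloor y^{1/3}\rfloor$, let $W(\ell)$ be the mass of the users in $R$ for which none of $b_u,\dots,b_u-\ell+1$ is good. Put $J=\ell^3$.

A user of $R$ that is not covered by (5) lies in $R_p$ for a prime $p>2Q/J$, and its label is $jp$ with $j<J$. By (4), (5) and Lemma 3,

$$W(\ell)=O\Big(\frac Q{\sqrt J}+\sum_{j<J}\frac{Q}{j\ell^3\log Q}\,\sqrt j\,\log Q\Big)=O\big(Q\ell^{-3/2}\big).$$

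Trivially, also $W(\ell)\le2G$.

Set aside the users counted by $W(\ell_0)$, whose mass is $O(Q/\sqrt y)$. Replace every other label in $R$ by the largest good integer not exceeding it. The new labels are at least $Q/2$. A label drops by at least $\ell$ only if its user is counted by $W(\ell)$. So the mass increases by at most

$$\frac2Q\sum_{\ell<\ell_0}W(\ell)=O\Big(\sum_{\ell\ge1}\min\{G/Q,\ \ell^{-3/2}\}\Big)=O\big(\min\{1,G/Q\}^{1/3}\big).$$

Apply Lemma 2 again to these users. All their roots are now at most $2Q/y$. By (5) with $J=y$, the unscheduled mass is $O(Q/\sqrt y)=O(Q^{39/40})$.

Let $A'$ consist of the users scheduled in the two applications. Their peak load exceeds $h(A')$ by at most the two mass increases plus $O((\log Q)^{-1/2})$. For the other users, $c_u/m_u$ is at most the provisional mass. ∎

### Step 4: One octave costs a constant

Let $M$ be a positive integer, and let $A$ have natural tiers in $[M,2M)$. We claim that $\mathrm{ex}(A)=O(1)$.

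If $M$ is below a suitable absolute constant, apply (F1) to each tier. Otherwise apply Lemma 4 with $s=1$. This costs $O(1)$ and leaves users of mean load $G\le M^{49/50}$.

Fix a large absolute constant $G_0$. While $G\ge G_0$, apply Lemma 4 to the remaining users, with their natural tiers, using

$$s=\big\lfloor M/G^{50/49}\big\rfloor\ge1 .$$

Then $G^{50/49}\le Q\le2G^{50/49}$. The application costs

$$O\big(G^{-1/147}+(\log G)^{-1/2}\big)=O\big((\log G)^{-1/2}\big).$$

It leaves a mean load of $O(G^{195/196})$, which is at most $G^{0.999}$ when $G_0$ is large. Thus $\log G$ falls at least geometrically, and the costs sum to $O(1)$.

Once $G<G_0$, give every remaining user period $M$. By (F1), their peak load is at most $2G_0+1$. Subadditivity proves the claim.

### Step 5: All octaves

The natural tiers occupy at most $1+\log_2\kappa$ octaves. Step 4 therefore gives a peak load of $h+O(\log2\kappa)$.

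For the bound in terms of $h$, put $T=\lceil h\rceil$. Round each tier $m_u\ge T$ down to $2^ib$, where $i\ge0$ and $b=\lfloor m_u/2^i\rfloor\in[T,2T)$. This adds mass at most $h/T\le1$.

For each $b$, process the levels $i\ge1$ in decreasing order. Sort the real and virtual users of period $2^ib$ by decreasing width and pair consecutive ones, padding with a user of width zero if needed. Replace each pair by a virtual user of period $2^{i-1}b$, as in (F2). The width differences within the pairs sum to at most $1$, so this adds mass at most $1/(2^ib)$.

The pairings add at most $\sum_{T\le b<2T}1/b\le1$ in total. All widths are still at most $1$, and all tiers are now below $2T$. Applying Step 4 to each octave gives a peak load of $h+O(\log(2+h))$. ∎

## Appendix C: Proof of Theorem 2

Let $X=\exp(A_0\kappa_0^2)$, where $A_0$ is a sufficiently large absolute constant.

### Step 1: The tiers

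Call a prime $p$ *crowded* if $jp+i$ is prime for some integers $1\le i<j\le\kappa_0$. Let $\Pi$ be the set of uncrowded primes in $(X/\kappa_0,X]$.

A standard sieve bound [16, Theorem 3.12] gives, uniformly in positive integers $i$ and $j$,

$$\#\{p\le x:\ p\text{ and }jp+i\text{ are prime}\}=O\Big(\frac{ij}{\varphi(ij)}\cdot\frac{x}{\log^2x}\Big).$$

We have $\varphi(ij)\ge\varphi(i)\varphi(j)$ and $\sum_{i\le\kappa_0}i/\varphi(i)=O(\kappa_0)$. So for $X/\kappa_0\le x\le X$, there are $O(x/(A_0\log X))$ crowded primes up to $x$.

By the prime number theorem, each interval $(x/2,x]\subseteq(X/\kappa_0,X]$ therefore contains at least $x/(4\log X)$ members of $\Pi$. Hence

$$\sum_{p\in\Pi}\frac1p\ge\frac{\lfloor\log_2\kappa_0\rfloor}{4\log X}. \tag{6}$$

### Step 2: The widths

Put $V=\lfloor(\log_2X)/200\rfloor$ and $\varepsilon=X^{-1/10}$. At most $2^V\binom{11V}{V}\le2^{12V}$ vectors $z\in\mathbb Z^V$ have $\|z\|_1\le10V$.

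If $\theta$ is uniform on $[1/2,1]^V$, each nonzero such $z$ satisfies $|\langle\theta,z\rangle|<\varepsilon$ with probability at most $4\varepsilon$. Since $2^{12V}\cdot4\varepsilon<1$, we can fix a $\theta$ for which this never happens.

It follows that, for $z,z'\in\mathbb Z_{\ge0}^V$ with $\|z'\|_1\le2V$,

$$|\langle\theta,z-z'\rangle|\ge\frac{\varepsilon}{10V}\,\|z-z'\|_1 . \tag{7}$$

If $\|z\|_1\le8V$, this follows from the choice of $\theta$. Otherwise the left side is at least $\|z\|_1/2-2V\ge\|z\|_1/4\ge\|z-z'\|_1/5$.

The profile has $(p-1)/2$ users of natural tier $p$ and width $\theta_v$, for each $p\in\Pi$ and each $v\le V$. Since $|\Pi|V/6\le h\le VX$, the assertions about $h$ hold.

### Step 3: Small overhead limits reassignment

Fix any design. By (2), $\mathbb E(L-h)^+\le\Phi$. Since $\mathbb EL\ge h$ and all widths are at least $1/2$,

$$\mathbb E|L-h|\le2\Phi,\qquad \sum_u\Big(\frac1{g_u}-\frac1{m_u}\Big)\le2\Phi . \tag{8}$$

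All members of $\Pi$ exceed $\sqrt X$. So each $g_u$ is divisible by at most one of them, and only to the first power. For $p\in\Pi$, measure the departures and the arrivals by

$$\alpha_p=\frac{\#\{u:\ m_u=p,\ g_u<p\}}{p},\qquad \beta_p=\sum_{u:\ m_u\ne p,\ p\mid g_u}\frac1{g_u}.$$

A departing user contributes at least $1/p^2$ to the sum in (8).

An arriving user has $g_u=jp$ with $j\le\kappa_0$, and its natural tier is a prime $jp+i$ with $i\ge1$. Since $p$ is uncrowded, $i\ge j$. Hence this user contributes at least $1/((p+1)g_u)\ge1/(2pg_u)$.

Thus $\sum_p\alpha_p/p\le2\Phi$ and $\sum_p\beta_p/p\le4\Phi$. Call $p$ *quiet* if $\alpha_p+\beta_p\le V/12$. Then

$$\sum_{p\text{ not quiet}}\frac1p\le\frac{72\Phi}{V}. \tag{9}$$

### Step 4: Quiet tiers fluctuate

Choose $N_0$ coprime to all members of $\Pi$ such that every $g_u$ divides $N_0\prod_{p\in\Pi}p$. Let $k$ be uniform modulo this product. By the Chinese remainder theorem, $k_0=k\bmod N_0$ and the residues $k_p=k\bmod p$ are independent.

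Let $Z_p=Z_p(k_0,k_p)\in\mathbb Z_{\ge0}^V$ count, for each width, the due users whose assigned tier is a multiple of $p$. Then, for some function $L_0$,

$$L=L_0(k_0)+\sum_{p\in\Pi}\langle\theta,Z_p\rangle .$$

Keep $k_0$ and resample all the $k_p$, obtaining $Z_p'$ and $L'$. Given $k_0$, the variables $\xi_p=\langle\theta,Z_p-Z_p'\rangle$ are independent and symmetric. For such variables, Khintchine's inequality [17] gives $\mathbb E|\sum\xi_p|\ge2^{-1/2}\,\mathbb E(\sum\xi_p^2)^{1/2}$. Together with (8) and the Cauchy–Schwarz inequality, this yields

$$4\Phi\ge\mathbb E|L-L'|\ge\frac1{\sqrt{2|\Pi|}}\sum_{p\in\Pi}\mathbb E|\xi_p| . \tag{10}$$

Let $p$ be quiet, and put $\bar Z=\mathbb E[Z_p\mid k_0]$. Let $\mu$ be the vector whose entries all equal $(p-1)/(2p)\in[1/3,1/2]$. Without departures or arrivals, $\bar Z$ would equal $\mu$. Hence

$$\mathbb E\|\bar Z-\mu\|_1\le\alpha_p+\beta_p\le V/12 .$$

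So $\|\bar Z-\mu\|_1\le V/6$ with probability at least $1/2$. Condition on such a $k_0$. Then $\|\bar Z\|_1\le V$, and $\bar Z$ is at $\ell_1$-distance at least $V/6$ from $\mathbb Z^V$.

By Markov's inequality, $\|Z_p'\|_1\le2V$ with conditional probability at least $1/2$. For each such value $z'$ of $Z_p'$, Jensen's inequality gives

$$\mathbb E\big[\|Z_p-z'\|_1\mid k_0\big]\ge\|\bar Z-z'\|_1\ge V/6 .$$

The vectors $Z_p$ and $Z_p'$ are independent given $k_0$, so (7) implies

$$\mathbb E|\xi_p|\ge\frac14\cdot\frac{\varepsilon}{10V}\cdot\frac V6=\frac{\varepsilon}{240}.$$

By (10) and $|\Pi|\le X$, there are at most $1400\,\Phi X^{3/5}$ quiet primes. Each exceeds $X/\kappa_0$. Therefore, for large $A_0$,

$$\sum_{p\text{ quiet}}\frac1p\le1400\,\Phi\kappa_0X^{-2/5}\le\frac\Phi V . \tag{11}$$

Combining (6), (9) and (11),

$$\Phi\ge\frac{V\lfloor\log_2\kappa_0\rfloor}{292\log X}\ge c\log\kappa_0 . \qquad ∎$$

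## Appendix D: Proof of Theorem 3

Consider any timetable, and write $\max_kL(k)=h+\gamma$, where $\gamma\ge0$. Under (3), the latency of user $u$ is

$$\frac{g_u}{m_u}(\lambda\tau_u+\delta)\le g_u\Delta T .$$

Also $(1-\rho_{u,k})c_u\le\lambda c_u$ and $\lambda L(k)\le B$. So (1) holds. The pruned volume is

$$P=\sum_u\frac{c_u}{g_u}\Big(1-\lambda\frac{g_u}{m_u}\Big)=\mathbb EL-\lambda h\le h+\gamma-\lambda h .$$

If $\lambda=1$, then $P\le\gamma$. Otherwise $\lambda h=B-\lambda\gamma$, and so $P\le h-B+2\gamma$. Together with (2) and Theorem 1, this proves the first display and both upper bounds in the second.

Now take the profile of Theorem 2. At $B=h$ we have $\Phi=P$, so $P^*(h)\ge c\log\kappa_0$. A timetable with peak load $h+\gamma$ gives, at $B=h+\gamma$, a design with $\Phi\le2\gamma$. Hence $\gamma\ge(c/2)\log\kappa_0$. ∎

## Appendix E: Proofs of Propositions 1 and 2

**Proposition 1.** Let $\Pi$ be the set of primes in $(X/2,X]$ for a large $X$. Give each $p\in\Pi$ exactly $(p-1)/2$ users of natural tier $p$ and unit width. Then $|\Pi|/3\le h\le|\Pi|/2$.

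If all tiers are kept, the load $Z_p$ of tier $p$ is an integer-valued function of $k\bmod p$ with mean in $[1/3,1/2]$. Jensen's inequality gives $\mathbb E|Z_p-Z_p'|\ge1/3$ for an independent copy $Z_p'$. The derivation of (10) applies unchanged, and gives

$$4\Phi\ge\frac{\sqrt{|\Pi|}}{3\sqrt2}\ge\frac{\sqrt h}{3}. \qquad ∎$$

**Proposition 2.** Use the notation of Appendix C. Call a user *flexible* if $m_u>X/2$. Give flexible users period $m_u-1$, and all other users period $m_u$. With $\pi(X)$ denoting the number of primes up to $X$,

$$\mathbb EL-h\le\sum_{p\in\Pi,\ p>X/2}\frac V{2p}\le\frac{V\pi(X)}X\le1 .$$

For each natural tier, lay its users end to end around a circle, as arcs whose lengths are their widths. Cut the circle into $g$ equal parts, where $g$ is the assigned period. Give each user the phase of the part in which its arc starts. Over any run of consecutive rounds, the total load of this tier then differs from its mean value by at most $1$.

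It follows that the flexible load in every round is at least

$$\Big(\frac V4-1\Big)\frac X{4\log X}\ge|\Pi|+1 .$$

It also follows that the backlog

$$D_k=\max_{t\ge0}\sum_{i=k-t+1}^k\big(L(i)-\mathbb EL\big)$$

lies in $[0,|\Pi|]$. By its definition, $D_k\ge D_{k-1}+L(k)-\mathbb EL$.

Among the flexible uploads due in round $k$, postpone by one round a set whose total width lies in $[D_k,D_k+1]$. The load actually sent in round $k$ is then at most

$$L(k)+(D_{k-1}+1)-D_k\le\mathbb EL+1\le h+2 .$$

Every gap of a flexible user lies between $m_u-2$ and $m_u$, and every other gap equals $m_u$. Averaging $c_u(1-g/m_u)$ over time, with $g$ running through the successive gaps, gives a pruned volume of $\mathbb EL-h\le1$. ∎

## References

[1] X. Zhou, Y. Deng, H. Xia, S. Wu, and M. Bennis, "Time-triggered federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 12, 2022.

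[2] X. Zhang, Y. Deng, and T. Mahmoodi, "TT-Prune: Joint model pruning and resource allocation for communication-efficient time-triggered federated learning," arXiv:2511.04653, 2025.

[3] K. S. Park and D. K. Yun, "Optimal scheduling of periodic activities," *Oper. Res.*, vol. 33, no. 3, 1985.

[4] T. Jacobs and S. Longo, "A new perspective on the windows scheduling problem," arXiv:1410.7237, 2014.

[5] A. Bar-Noy, A. Nisgav, and B. Patt-Shamir, "Nearly optimal perfectly periodic schedules," *Distrib. Comput.*, vol. 15, 2002.

[6] Z. Brakerski, A. Nisgav, and B. Patt-Shamir, "General perfectly periodic scheduling," *Algorithmica*, vol. 45, 2006.

[7] A. Bar-Noy and R. E. Ladner, "Windows scheduling problems for broadcast systems," *SIAM J. Comput.*, vol. 32, no. 4, 2003.

[8] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," in *Proc. ACM STOC*, 2024; arXiv:2606.27104.

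[9] "Pinwheel density for large minimum periods and Bamboo Garden Trimming," arXiv:2612.50834.

[10] L. Wang, J. Sun, Y. Sun, S. Zhou, and Z. Niu, "A grouping-based scheduler for efficient channel utilization under age of information constraints," arXiv:2310.04817, 2023.

[11] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.

[12] P. Erdős and A. Sárközy, "Arithmetic progressions in subset sums," *Discrete Math.*, vol. 102, 1992.

[13] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[14] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, 1981.

[15] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.

[16] H. Halberstam and H.-E. Richert, *Sieve Methods*. Academic Press, 1974.

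[17] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.
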